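\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Trap}{\textsc{TRAP}}
\newcommand{\Snare}{\textsc{SNARE}}
\newcommand{\BFTCR}{\textsc{BFTCR}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Cfin}{C_{\mathsf{fin}}}

\title{\textbf{Rational Agreement in the $\boldsymbol{5f{+}1}$ Model by Counting Votes:\\
A Correction to \Snare{} with a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

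\begin{abstract}
The main theorem on the \Snare{} protocol states that $n=5f{+}1$ players reach $\epsilon$-$(k,t)$-robust agreement against $k$ rational and $t\le f$ Byzantine players, with no deposit if $k{+}t\le 3f$ and with a small deposit if $k{+}t\le\lfloor(11f{+}2)/3\rfloor$. We do not prove this theorem at full strength, because under its own definition of robustness it is false above $3f$. When the gain from a fork is large, the stated deposits let every rational member profit from a fork that nobody betrays.

We prove a corrected theorem from one count of votes, taking a value to be spendable when it is decided on a quorum. Up to $3f$ we recover the original claim. From $3f{+}1$ to $4f$, one voting round with slashing is robust exactly when the deposit reaches an explicit threshold. This assumes that deposits can be slashed after a decision and that the double signers share the loot; other sharing rules give a slightly weaker form of robustness. The proof uses no commit-reveal phase, valid-candidacy, winner consensus or reward. The threshold is optimal among protocols that reach consensus, and pay no reward, when up to $f$ players are silent.
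\end{abstract}

\section{Introduction}\label{sec:intro}

The \Snare{} protocol of Ranchal-Pedrosa and Marsh~\cite{SNARE} carries \Trap{}~\cite{TRAP} over to $n=5f{+}1$ players. A consensus layer produces \emph{predecisions}, and a finalization layer turns them into \emph{decisions}. Its main theorem~\cite[Sec.~11]{SNARE} asserts rational agreement for $t\le f$ in four regimes of the coalition size $C=k{+}t$:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=0pt]
\item $C\le f$ (BFT);
\item $f<C\le 3f$ (no-fork);
\item $3f<C<\lceil(7f{+}2)/2\rceil$ (double-spend);
\item $\lceil(7f{+}2)/2\rceil\le C\le\lfloor(11f{+}2)/3\rfloor$ (triple-spend).
\end{enumerate}
Most of the proof serves the last two regimes. There, $m$ coalition members are meant to \emph{bait}: they expose the attack in exchange for a chance at a reward. The argument combines a branch bound, a blocking bound, a valid-candidacy lemma, a second consensus that picks the winner, and a comparison of expected payoffs.

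That comparison says that a member prefers to bait when $m{-}1$ others do. Robustness, however, quantifies over all joint deviations of the rational players, and in some of these nobody baits. One such deviation refutes (iii) and (iv). In the worked example of~\cite[Sec.~8]{SNARE}, $45$ rational and $20$ Byzantine players out of $101$ each deposit \$11{,}500 to protect a \$10M block. By forking together, each rational player clears more than \$210{,}000 after losing the deposit.

A proof of the theorem as stated is therefore impossible, and we prove the best statement that can replace it. A fork needs many double signers. Each of them loses a deposit, and their number caps each share of the loot. This holds history by history, so nothing needs to be known about who would betray whom.

\subsection{Contributions}

(1) We give one short argument (Lemma~\ref{lem:count} and Theorem~\ref{thm:upper}) for every $C\le4f$, under the conventions of Section~\ref{sec:game}. It covers \Snare{} itself in regimes (i) and (ii). Above $3f$ it covers a simpler protocol with larger deposits, which stay slashable after the decision. (2) We prove a matching lower bound for all protocols that tolerate $f$ silent players without paying a reward (Theorem~\ref{thm:lower}). It refutes the original claim at every $(k,t)$ in regimes (iii) and (iv) once the gain is large (Corollary~\ref{cor:false}). (3) We state the conditional guarantee that the original deposits do give, namely when $m$ members bait and their commitments arrive in time (Proposition~\ref{prop:bait}). No lemma of~\cite{SNARE} or~\cite{TRAP} is used.

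\section{Related Work}\label{sec:related}

\paragraph{Byzantine consensus.}
Our lower bound is the partition argument of Dwork, Lynch and Stockmeyer~\cite{DLS}. Both \cite[Lemma~3.1]{TRAP} and \cite[Thm.~15]{SNARE} apply it to protocols without baiting. We observe that it applies equally to protocols with baiting. Raising safety by one extra voting round on top of an arbitrary consensus protocol appears in Neu et al.~\cite{OFlex}.

\paragraph{Rational consensus.}
Robustness is due to Abraham et al.~\cite{ADGH}. The closest precedent for our counterexample is the result of Srivastava and Gujar~\cite[Thm.~3]{SG} that \Trap{} can have a second Nash equilibrium in which the coalition forks. We show that the honest profile itself fails the robustness condition. STAKE~\cite{STAKE} uses baiting in a repeated game, and defines robustness by comparing collusion with betrayal once an attack has begun. Our results do not concern that notion.

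\paragraph{Accountability and fork analysis.}
Algorithm~\ref{alg:final} is essentially the confirmation round of ABC~\cite{ABC} with quorum $4f{+}1$. The branch bound comes from ZLB~\cite{ZLB}. VIPER~\cite{VIPER} states that bound in terms of the number of double voters, shows that it is tight, and charges each double voter its stake. Our upper bound uses the same accounting, which is an instance of the familiar comparison between the cost of corruption and its profit~\cite{Stakesure}. We claim none of these tools. We use them to find the exact deposit for the game of~\cite{SNARE}.

\section{Model}\label{sec:model}

The set $N$ has $n=5f{+}1$ players, with $f\ge1$, and the quorum size is $h=n-f=4f{+}1$. Throughout, $k\ge1$, $t\le f$ and $C=k{+}t\le4f$. A scheduler chooses who moves and which messages are delivered. It may delay messages until a global stabilization time (GST), after which delays are bounded and every player keeps moving~\cite{DLS}. Players have private channels. We treat cryptography as ideal; a negligible probability of breaking it adds a negligible term to $\epsilon$.

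A \emph{follower} is a player who follows the protocol. The followers \emph{reach consensus} if, with probability $1$, they all decide the same proposed value. There are at least as many possible proposals as the number of branches under discussion.

\subsection{An extensive form game}\label{sec:game}

We use the payoffs of~\cite[Sec.~3.1]{SNARE}, with gain $\GG$, deposit $\LL\ge0$ and reward $\RR\ge0$. In a history $z$, let $\mathsf{cons}(z)$ be $1$ if the followers' outputs are equal and valid, and $0$ otherwise. Let $a(z)\ge1$ be the number of spendable branches and $K(z)$ the set of rational players who share the loot. A rational player $i$ receives
\begin{equation}\label{eq:utility}
\begin{split}
u_i(z)={}&\mathsf{cons}(z)+\mathbf 1[i\in K(z)]\,\frac{(a(z)-1)\GG}{|K(z)|}\\
&+\mathbf 1[i\text{ is rewarded}]\,\RR-\mathbf 1[i\text{ is slashed}]\,\LL ,
\end{split}
\end{equation}
where the loot term is $0$ if $i\notin K(z)$. We make three conventions explicit.

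\paragraph{Branches.}
A branch is a value decided by a follower. For \Snare{}, only decisions taken on $h$ matching votes count, as in~\cite[Sec.~5 and Thm.~9]{SNARE}. The fallback value that a player outputs after seeing fraud is not spendable. Counting it as well could only help the attack in Theorem~\ref{thm:lower}.

\paragraph{Sharing.}
The set $K(z)$ consists of the rational players who support two or more branches. No rule is fixed in~\cite{SNARE}, so Theorem~\ref{thm:upper} also treats arbitrary sharing.

\paragraph{Slashing.}
As in~\cite{SNARE}, \textbf{slash} is a primitive that takes effect when a follower invokes it with evidence. For the upper bound above $3f$, we also assume that deposits remain slashable after the decision, until the evidence arrives.

\subsection{Solution concepts}

Let $\sigma$ be the prescribed profile. Fix the proposals and disjoint sets $K,T\subseteq N$ with $1\le|K|\le k$ and $|T|\le t$. For strategies $\phi_K,\tau_T$ and a scheduler $\sigma_s$, the expected advantage of $i\in K$ is
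\[
g_i=u_i(\sigma_{-(K\cup T)},\phi_K,\tau_T,\sigma_s)-u_i(\sigma_{-T},\tau_T,\sigma_s).
\]

\begin{definition}[Robustness~\cite{ADGH,SNARE}]\label{def:robust}
The protocol is \emph{$\epsilon$-$(k,t)$-robust} if, for all proposals and all $K,T,\phi_K,\tau_T$, some $i\in K$ has $g_i\le\epsilon$ under every scheduler. It is \emph{strongly} robust if every $i\in K$ does. We call it \emph{weakly} robust if the choice of $i$ may depend on the scheduler.
\end{definition}

A protocol \emph{solves rational agreement} for $(k,t)$ if it is $\epsilon$-$(k,t)$-robust and its followers reach consensus whenever at most $f$ players deviate.

\section{The Protocols}\label{sec:protocol}

As in~\cite{SNARE}, we are given a consensus layer that outputs predecisions with certificates. When at most $f$ players deviate, it reaches consensus and certifies only one value. A \emph{proof of fraud} is a pair of certificates for different values.

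\subsection{The two deployments of \Snare{}}

In the \textsc{NoFork} deployment, $\LL=\RR=0$. Each player broadcasts one signed \emph{vote} for its predecision and decides that value on $h$ matching votes. A proof of fraud triggers the fallback output.

The \textsc{Fork} deployment uses the commit-reveal phase \BFTCR{}. Each player reliably broadcasts an encryption of its vote, or of a proof of fraud if it has one. After delivering $h$ ciphertexts it reliably broadcasts their list, and after $h$ lists it reveals its key. It decides on $h$ matching votes. If a proof of fraud is revealed, the convicted set $X$ is slashed and excluded. A \emph{candidate} is a player whose ciphertext opens to a proof of fraud and occurs in the lists of $f{+}1$ players outside $X$. The players outside $X$ run a consensus that awards $\RR=3f\LL$ to a uniformly random candidate.

\subsection{Finalization with slashing}

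Algorithm~\ref{alg:final} is the voting round of \textsc{NoFork}, followed by two lines that catch double signers. It has no fallback and pays no reward.

\begin{algorithm}[t]
\caption{Finalization with slashing for player $i$}
\label{alg:final}
\small
\begin{algorithmic}[1]
\State deposit $\LL$ and obtain a predecision $v_i$
\State \textbf{broadcast} one signed vote for $v_i$
\State \textbf{wait} for votes for $v_i$ from $h$ players; \textbf{decide} $v_i$
\State \textbf{broadcast} these $h$ votes
\State at any time, \textbf{slash} each player seen to have signed votes for two different values
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Immunity]\label{lem:immune}
Suppose at most $f$ players deviate from Algorithm~\ref{alg:final}, or from either deployment of \Snare{}. Then the followers reach consensus, no reward is paid, and every follower has utility $1$.
\end{lemma}
\begin{proof}
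There are at least $h$ followers. They predecide the same proposed value, vote for it, and receive one another's votes. In \BFTCR{} they likewise supply the $h$ ciphertexts, lists and keys that the steps wait for, since reliable broadcast tolerates $f<n/3$ faults. Any other value gets at most $f<h$ votes. No proof of fraud exists, so there is no fallback and no reward. Followers vote once, so none is slashed.
\end{proof}

\section{Finalization Thresholds}\label{sec:thresholds}

\begin{lemma}[Counting votes]\label{lem:count}
Let $Q_1,\dots,Q_a\subseteq N$ each have $h$ members. If $e$ players lie in two or more of these sets and $s$ players lie in none, then
\begin{equation}\label{eq:count}
(a-1)(h-e)+s\le f.
\end{equation}
\end{lemma}
\begin{proof}
Counting memberships gives $ah\le ae+(n-e-s)$. Substitute $n=h+f$.
\end{proof}

For $a\ge2$ put
\[
\Cfin(a)=h-\left\lfloor\frac{f}{a-1}\right\rfloor .
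\]
An integer $e$ satisfies $(a-1)(h-e)\le f$ exactly when $e\ge\Cfin(a)$. For $a=2,3,4$ the values are $3f{+}1$, $\lceil(7f{+}2)/2\rceil$ and $\lfloor(11f{+}2)/3\rfloor{+}1$, which are the boundaries of the regimes. Define
\begin{equation}\label{eq:dstar}
d^\star=\max_{a\ge2:\ \Cfin(a)\le C}\ \frac{a-1}{\Cfin(a)-t},
\end{equation}
with $d^\star=0$ if $C\le3f$. The maximum is finite because $C\le4f$ forces $a\le f{+}1$.

\section{Analysis}\label{sec:analysis}

We show that a deposit of $d^\star\GG-1-\epsilon$ is sufficient, and then that it is necessary.

\subsection{Robustness without baiting}

\begin{theorem}[Sufficient deposit]\label{thm:upper}
If $\LL\ge d^\star\GG-1-\epsilon$, then Algorithm~\ref{alg:final} is strongly $\epsilon$-$(k,t)$-robust under the conventions of Section~\ref{sec:game}. It remains weakly robust under any other sharing rule. If $C\le3f$, then \textsc{NoFork} is strongly $0$-$(k,t)$-robust under any sharing rule.
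\end{theorem}
\begin{proof}
By Lemma~\ref{lem:immune}, each $i\in K$ gets $1$ if $K$ follows the protocol. Take any history $z$ of any deviation and put $a=a(z)$. If $a=1$, there is neither loot nor reward, so $u_i(z)\le1$.

Let $a\ge2$, so that $\mathsf{cons}(z)=0$. Call the $h$ voters on whom a follower decides a \emph{deciding quorum}. Let $E$ be the set of players in deciding quorums for two different values, that is, those who support two or more branches. Lemma~\ref{lem:count}, applied to one deciding quorum per branch, gives $|E|\ge\Cfin(a)$. Followers vote once, so $E\subseteq K\cup T$. Hence
\[
\Cfin(a)\le C\quad\text{and}\quad \kappa:=|K\cap E|\ge\Cfin(a)-t .
\]
The first inequality is impossible if $C\le3f$, which proves the claim for \textsc{NoFork}. In general the two give $(a-1)/\kappa\le d^\star$.

In Algorithm~\ref{alg:final}, the votes of each deciding quorum reach every follower, so all of $E$ is slashed. A member of $K\cap E$ thus gets
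\[
\frac{(a-1)\GG}{\kappa}-\LL\ \le\ d^\star\GG-\LL\ \le\ 1+\epsilon ,
\]
and the other members of $K$ get at most $0$. Taking expectations proves strong robustness.

Another sharing rule cannot increase the total loot, so $\sum_{i\in K}u_i(z)\le|K|(1+\epsilon)$ still holds in every history. For each scheduler, some $i\in K$ therefore has $g_i\le\epsilon$.
\end{proof}

\subsection{Impossibility with smaller deposits}

\begin{definition}[Admissible protocol]
A protocol is \emph{admissible} if it takes at most $\LL$ from any player and, whenever at most $f$ players are silent and the rest follow it, the followers reach consensus and no reward is paid.
\end{definition}

In all other runs an admissible protocol may pay any reward. By Lemma~\ref{lem:immune}, Algorithm~\ref{alg:final} and both deployments of \Snare{} are admissible.

\begin{theorem}[Necessary deposit]\label{thm:lower}
Let $a\ge2$ and $\kappa$ be integers with $\Cfin(a)-t\le\kappa\le k$. If
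\begin{equation}\label{eq:attack}
\frac{(a-1)\GG}{\kappa}-\LL>1+\epsilon,
\end{equation}
then no admissible protocol is even weakly $\epsilon$-$(k,t)$-robust. In particular, none is if $\LL<d^\star\GG-1-\epsilon$.
\end{theorem}
\begin{proof}
Choose disjoint sets $K$ and $T$ of sizes $\kappa$ and $t$, and put $D=K\cup T$ and $c=|D|$. Then $\Cfin(a)\le c<h$, so $a(h-c)\le n-c$. We can therefore choose disjoint nonempty sets $A_1,\dots,A_a\subseteq N\setminus D$, each of size $h-c$. Fix distinct values $v_1,\dots,v_a$ and $\delta>0$.

\emph{Reference runs.}
In run $W_j$ every proposal is $v_j$. The $f$ players outside $D\cup A_j$ are silent, and the rest follow the protocol. Players move in round-robin order, beginning with $K$, and receive all pending messages when they move. By admissibility there is an $r$ such that, in each $W_j$, all of $A_j$ decides $v_j$ within $r$ rounds with probability at least $1-\delta/a$.

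\emph{The deviation.}
Now give the players of $A_j$ the proposal $v_j$, for each $j$. The scheduler uses the same order. For $r$ rounds it withholds every message whose sender and receiver do not lie in a common set $D\cup A_j$, and then GST occurs.

In their first move, the members of $K$ send a private signal to $T$. A member of $T$ stays silent unless it receives this signal. The members of $K$, and the signalled members of $T$, each run $a$ separate copies of the protocol. Copy $j$ has proposal $v_j$ and communicates only with $A_j$ and with the other members' copies $j$.

For $r$ rounds, the joint view of $A_j$ and the copies $j$ is distributed as in $W_j$. By a union bound, with probability at least $1-\delta$ followers decide all of $v_1,\dots,v_a$. Every member of $K$ supports each of these branches. (In the protocols of Section~\ref{sec:protocol}, the deciding quorum for $v_j$ is all of $D\cup A_j$.) The only negative term in~\eqref{eq:utility} is the deposit, so every $i\in K$ has expected utility at least
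\[
(1-\delta)\frac{(a-1)\GG}{\kappa}-\LL .
\]
By~\eqref{eq:attack}, this exceeds $1+\epsilon$ for small $\delta$.

\emph{The comparison.}
Keep the scheduler and the strategy of $T$, and let $K$ follow the protocol. No signal is sent, so $T$ is silent and admissibility gives each $i\in K$ utility at most $1$. Hence $g_i>\epsilon$ for all $i\in K$ under a single scheduler.

For the last claim, take $a$ attaining~\eqref{eq:dstar} and $\kappa=\Cfin(a)-t$.
\end{proof}

\section{Double- and Triple-Spending}\label{sec:spending}

Let $\bar a=2$ in regime (iii) and $\bar a=3$ in regime (iv), and put
\[
m=\left\lfloor\frac{C-3f-1}{2}\right\rfloor+1,\qquad
d_0=\frac{(\bar a-1)\,m}{k\,(3f-m+1)} .
\]
The claim of~\cite[Secs.~8, 9 and 11]{SNARE} is that the \textsc{Fork} deployment is $\epsilon$-$(k,t)$-robust whenever $\LL=d\GG$ with $d>d_0$.

\subsection{The stated deposits are too small}

\begin{corollary}\label{cor:false}
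For every $(k,t)$ in regime (iii) or (iv), we have $d_0<1/k$. If $d_0<d<1/k$ and $\GG>(1+\epsilon)/(1/k-d)$, then \Snare{} with $\LL=d\GG$ is not $\epsilon$-$(k,t)$-robust, and neither is any other admissible protocol.
\end{corollary}
\begin{proof}
Since $C\le4f$, we have $m\le(f{+}1)/2\le f$. Thus $(\bar a-1)m\le2f<3f-m+1$, which gives $d_0<1/k$. Apply Theorem~\ref{thm:lower} with $a=2$ and $\kappa=k$.
\end{proof}

Here all $k$ rational players split the loot equally, exactly as in the payoff calculation of~\cite{SNARE}. In the example of Section~\ref{sec:intro}, $m=3$ and $d_0\GG\approx11{,}494<\LL=11{,}500$, while $\GG/k-\LL\approx210{,}722$. Table~\ref{tab:deposits} compares $d_0$ with $d^\star$.

\begin{table}[t]
\centering
\caption{Deposits as a fraction of $\GG$ for $n=101$ and $t=20$, ignoring the additive term $1+\epsilon$.}
\label{tab:deposits}
\small
\begin{tabular}{@{}lccc@{}}
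\toprule
\textbf{Regime} & $C$ & largest $d_0$ & $d^\star$\\
\midrule
BFT, no-fork & ${\le}60$ & $0$ & $0$\\
Double-spend & $61$--$70$ & $0.18\%$ & $1/41\approx2.44\%$\\
Triple-spend & $71$--$74$ & $0.49\%$ & $2/51\approx3.92\%$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{What baiting guarantees}

The next statement condenses the argument of~\cite{SNARE} and turns its assumptions about the run into hypotheses. Our main theorem does not use it.

\begin{proposition}[Conditional baiting]\label{prop:bait}
Let $(k,t)$ lie in regime (iii) or (iv), and let $\LL>d_0\GG$. Consider a run of \textsc{Fork} with a coalition $D$ of $C$ players and a set $M\subseteq D$ of $m$ baiters, in which:
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=0pt]
\item the baiters commit only to proofs of fraud, and reveal them;
\item every player outside $D$ broadcasts a list whose proofs of fraud are exactly those of $M$;
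\item all players outside $D$ exclude the same set $X\subseteq D$, with $|X|\ge3f{+}1$.
\end{enumerate}
Then there is at most one branch, the candidates are exactly $M$, and $D$ holds less than a third of $N\setminus X$. A uniform draw whose winner keeps its deposit gives each baiter an expected transfer above $(\bar a-1)\GG/k$, and the slashed deposits cover $\RR$.
\end{proposition}
\begin{proof}
Deciding quorums for two values would have $s\ge m$ and $e\le C-m$. Then~\eqref{eq:count} gives $2m\le C-3f-1$, contrary to the definition of $m$.

The set $N\setminus X$ contains the $n-C\ge f{+}1$ players outside $D$ and at most $C-3f-1<f$ others. So every baiter is a candidate. Also, any $f{+}1$ lists from $N\setminus X$ include one from outside $D$, so nobody else is. The inequality $2(C-3f-1)<n-C$ is equivalent to $3C<11f{+}3$, which holds in both regimes.

Finally, a baiter's expected transfer is at least
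\[
\frac{\RR-(m-1)\LL}{m}=\frac{(3f-m+1)\LL}{m}>\frac{(\bar a-1)\GG}{k},
\]
and at least $3f$ members of $X$ lose their deposits.
\end{proof}

Definition~\ref{def:robust} does not oblige a coalition to satisfy~(a). This is why the proposition does not imply robustness.

\section{Correctness}\label{sec:correctness}

\begin{theorem}[Main, corrected]\label{thm:main}
Let $t\le f$, $C\le4f$ and $\epsilon\ge0$, with the conventions of Section~\ref{sec:game}.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $C\le f$, both deployments of \Snare{} solve rational agreement.
\item If $f<C\le3f$, the \textsc{NoFork} deployment solves it with $\LL=\RR=0$.
\item If $3f<C<\lceil(7f{+}2)/2\rceil$, Algorithm~\ref{alg:final} solves it if and only if
\[
\LL\ge\frac{\GG}{3f+1-t}-1-\epsilon .
\]
\item If $\lceil(7f{+}2)/2\rceil\le C\le\lfloor(11f{+}2)/3\rfloor$, Algorithm~\ref{alg:final} solves it if and only if
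\[
\LL\ge\frac{2\GG}{\lceil(7f+2)/2\rceil-t}-1-\epsilon .
\]
\item For larger $C$, Algorithm~\ref{alg:final} solves it if and only if $\LL\ge d^\star\GG-1-\epsilon$.
\end{enumerate}
Each positive statement holds with strong robustness. In (iii)--(v), no admissible protocol solves rational agreement with a smaller deposit.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:immune} gives consensus against $f$ deviators. It also gives (i): at most $f$ deviators obtain neither loot nor reward, so none gets more than $1$. Theorem~\ref{thm:upper} gives (ii) and the sufficiency of $\LL\ge d^\star\GG-1-\epsilon$, and Theorem~\ref{thm:lower} gives its necessity.

It remains to evaluate~\eqref{eq:dstar}. In (iii), only $a=2$ occurs. In (iv), $a\in\{2,3\}$, and the maximum is at $a=3$ because $\Cfin(3)-t\le4f+1-t\le2(3f+1-t)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Deposit scaling.}
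In regimes (iii) and (iv), $t\le f$ gives $d^\star\le4/(n{+}1)$. Under our conventions, Algorithm~\ref{alg:final} therefore tolerates coalitions of about $73\%$ with deposits below $0.5\%$ of the gain once $n\ge801$. These are the headline figures of~\cite{SNARE}, at a larger committee size.

\paragraph{Why the reward is removed.}
Raising $\LL$ while keeping $\RR=3f\LL$ creates another incentive to deviate. Take $C=3f{+}1$ and $t\ge1$, and let $K$ appoint one random member to bait. If the reward is paid as in Proposition~\ref{prop:bait}, then $K$ receives $3f\LL-(k-1)\LL=t\LL$ in total. The reward hands the Byzantine deposits to the rational players.

\paragraph{Punishment alone.}
Theorem~\ref{thm:upper} is consistent with the impossibility result in~\cite[Thm.~15]{SNARE}. That result fixes the penalty and then lets $\GG$ grow, whereas our deposit grows with $\GG$.

\paragraph{Enforcing slashing.}
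The slashing convention is a real restriction. If Algorithm~\ref{alg:final} released deposits after a fixed time, the scheduler in Theorem~\ref{thm:lower} could keep the partition in place until then. Budish et al.~\cite{BLR} prove general limits of this kind for proof-of-stake protocols in partial synchrony. In practice one needs an escrow outside the coalition's control that outlasts any partition. Parts (i) and (ii) and the counterexample do not depend on this convention.

\section{Conclusion}\label{sec:conclusion}

With branches counted by quorums, the main theorem of \Snare{} holds for coalitions up to $3f$ and fails beyond that size at the stated deposits. Given lasting deposits and loot shared by the double signers, one voting round and one count of votes give rational agreement up to $4f$. The deposit required is $d^\star\GG-1-\epsilon$, and no admissible protocol can lower it, with or without baiting.

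\end{document}
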